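# The Cost of Splitting a Batch in Dynamic Maximal Clique Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

When a batch of edges is added to a graph, some maximal cliques appear and others disappear. The algorithm IMCE and its parallel version ParIMCE list this change with an overhead that can be exponential in the batch size. The natural remedy is to split the batch, but this creates transient cliques, which are maximal only in intermediate graphs. We show that the worst-case cost of the *best* splitting has exponent exactly 2 in the size $\lambda$ of the net change, up to factors polynomial in the number $n$ of vertices. (1) For every $\varepsilon>0$ there is $\eta>0$ for which a probabilistic construction gives batches of insertions with $\lambda\ge 2^{n^\eta}$ and the following property: every cut into two parts, each holding at least an $n^{-\eta}$ fraction of the edges, creates $\lambda^{2-\varepsilon}$ transient cliques. (2) On these batches ParIMCE does $\Omega(\lambda^{2-\varepsilon})$ work, however the edges are ordered and grouped. (3) Conversely, every batch of insertions and deletions has an order in which each intermediate graph has at most $2\Delta^2\lambda^2$ transient cliques, where $\Delta$ is the maximum degree. The lower bounds are unconditional. They apply to ParIMCE and to methods that pay for intermediate changes, and not to arbitrary algorithms.

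## 1 Introduction

We consider Maximal Clique Enumeration (MCE) in a graph that changes in batches. A batch of $\rho$ edge updates turns a graph $G$ into a graph $G'$. The task is to list the *change*, which consists of the vertex sets that are maximal cliques in exactly one of the two graphs. Let $\lambda$ be the number of such sets. Das, Svendsen, and Tirthapura [5] call an algorithm *change-sensitive* if its running time is linear in $\lambda$ and polynomial in the sizes of the graph and the batch.

Their algorithm IMCE handles insertions. It first finds the new maximal cliques, and then searches inside each of them for old cliques that have lost maximality. The second step can generate $2^\rho$ candidates per new clique. Das, Sanei-Mehri, and Tirthapura [4] gave a parallel version, ParIMCE, which is work-efficient relative to IMCE and so inherits this factor. Their experiments use batches of 1000 edges, reduced to 10 on the densest input.

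The factor $2^\rho$ disappears if the edges are processed a few at a time. The algorithm then pays for *transient* cliques, which are maximal in an intermediate graph but in neither $G$ nor $G'$. This effect is noted in [5] for an edgeless graph that grows into a complete graph.

That example also shows how much the order matters. On an even number $n$ of vertices, the net change is $\lambda=n+1$. If a perfect matching is inserted last, one intermediate graph has $2^{n/2}$ maximal cliques. If the edges are inserted vertex by vertex, no intermediate graph has more than $n$.

An algorithm that holds the whole batch is free to choose the order. If some order always kept the number of transient cliques below $\lambda\cdot\mathrm{poly}(n)$, then single-edge updates in that order would process the batch at change-sensitive cost. We show that such an order need not exist, and we determine how much reordering can achieve.

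### 1.1 Our Contributions

In the lower bounds, $\varepsilon>0$ is arbitrary and $\eta>0$ depends only on $\varepsilon$. The instances have $\lambda\ge2^{n^\eta}$, so factors polynomial in $n$ are $\lambda^{o(1)}$.

**A Batch That Cannot Be Split:** We construct a graph $G$ and a set $H$ of $\rho$ new edges such that $G+S$ has at least $\lambda^{2-\varepsilon}$ transient cliques for *every* $S\subseteq H$ with $n^{-\eta}\rho\le|S|\le(1-n^{-\eta})\rho$. Every edge order passes through such a graph, and so does every way of halving the batch. On a padded instance, the total change stays this large even if edges outside $H$ may be temporarily inserted or deleted.

**A Lower Bound for ParIMCE:** On the same batch, ParIMCE generates at least $\lambda^{2-\varepsilon}$ candidates for subsumed cliques. This holds for every ordered partition of $H$ into sub-batches, including the partition with one part.

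**A Matching Order:** For any two graphs on the same vertex set, a lexicographic order of the updates keeps the number of transient cliques in each intermediate graph at most $2\Delta^2\lambda^2$. The batch may mix insertions and deletions, and the order is found by sorting.

Thus reordering and splitting can reduce the worst-case cost of this approach from exponential to quadratic in $\lambda$, and the exponent cannot be lowered. Table 1 summarizes the bounds.

**Table 1.** Worst-case cost of a batch under the best splitting.

| Quantity | Lower bound (insertions) | Upper bound |
|---|---|---|
| Transient cliques in one intermediate graph, single-edge steps | $\lambda^{2-\varepsilon}$ (Theorem 2) | $2\Delta^2\lambda^2$ (Theorem 5) |
| Candidates generated by ParIMCE, any sub-batches | $\lambda^{2-\varepsilon}$ (Theorem 3) | $4\rho\Delta^2\lambda^2$ (Corollary 1) |
| Total change, steps of at most $(1-2n^{-\eta})\rho$ updates, temporary updates allowed | $\lambda^{2-\varepsilon}$ (Theorem 4) | $4\rho\Delta^2\lambda^2$ (Theorem 5) |

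**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 proves the lower bounds and Section 5 the upper bound. Section 6 concludes.

## 2 Related Work

**Dynamic MCE:** Stix [15], Ottosen and Vomlel [13], and Sun et al. [16] gave algorithms for maintaining maximal cliques, without bounds in terms of the change. The closest work to ours is [5]. For a batch of insertions, it lists the set $\Lambda^{new}$ of new cliques in time $O(\Delta^3\rho|\Lambda^{new}|)$ and the subsumed cliques in time $O(2^\rho|\Lambda^{new}|)$. It also bounds the largest possible change as a function of $n$, nearly tightly. ParIMCE [4] parallelizes the practical variant of this method. We know of no earlier lower bound on transient cliques that holds for every edge order.

**Static MCE:** Chiba and Nishizeki [3] list maximal cliques in polynomial time per clique, and the bound of [5] for new cliques rests on their algorithm. ParIMCE uses the pivoting algorithm of Tomita et al. [17] instead. Kobayashi and Kurita [8] recently showed that this pivoting algorithm is not output-polynomial. Our lower bounds do not depend on the subroutine used to find new cliques.

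**Paths Between Nested Graphs:** A graph class is *sandwich monotone* if any two nested members can be linked by single-edge insertions inside the class [7]. Chordal graphs have this property [14], and it has been used in enumeration by Brosse et al. [2]. Our results are a quantitative counterpart for the property of having few maximal cliques.

**Techniques:** We plant gadgets on a random hypergraph without short cycles. This method is due to Erdős and Hajnal [6], and Nešetřil and Rödl [12] used it to defeat every vertex ordering. Lemma 3 follows a shrinking set for which each step has few exceptional vertices, as in the counting argument of Alon and Rödl [1]. The padding in Appendix A joins a few vertices to a graph with many maximal cliques, as is done in [5] with Moon–Moser graphs [11].

## 3 Preliminaries

All graphs are simple and undirected. We write $\Gamma_G(v)$ for the neighborhood of $v$ and $G[W]$ for the subgraph induced by $W$. The set of maximal cliques is $\mathcal C(G)$, and $\mu(G)=|\mathcal C(G)|$. The graph with no vertices has one maximal clique, the empty set. The *join* of vertex-disjoint graphs is their union together with all edges between different graphs.

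For distinct graphs $G,G'$ on the same $n$ vertices, let
$$\Lambda^{new}=\mathcal C(G')\setminus\mathcal C(G),\qquad \Lambda^{del}=\mathcal C(G)\setminus\mathcal C(G'),\qquad \lambda=|\Lambda^{new}|+|\Lambda^{del}|.$$
Let $\rho$ be the number of vertex pairs on which they differ, and let $\Delta$ be the larger of their maximum degrees. A member of $\mathcal C(G)\cap\mathcal C(G')$ is *persistent*. A maximal clique of a third graph is *transient* if it lies outside $\mathcal C(G)\cup\mathcal C(G')$.

**Cost Model:** A *schedule* is a sequence of graphs $G=G_0,G_1,\dots,G_r=G'$ on the same vertices. Its *total change* is
$$\sum_{i=1}^r|\mathcal C(G_{i-1})\,\triangle\,\mathcal C(G_i)|.$$
An algorithm that follows the schedule and lists the change at each step, or keeps the current maximal cliques explicitly, does work at least proportional to this sum.

The following facts are standard.

**Lemma 1.**

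*(a) If $I\in\mathcal C(G[W])$ and $c\supseteq I$ is a clique of $G$, then $c\cap W=I$. Hence $\mu(G[W])\le\mu(G)$.*

*(b) $\mu(G)\le2\mu(G-v)$ for every vertex $v$.*

*(c) The number of maximal cliques of a join is the product of the numbers for its parts.*

*Proof.* For (a), $c\cap W$ is a clique of $G[W]$ containing $I$. Distinct sets $I$ therefore extend to distinct maximal cliques of $G$. For (b), maximal cliques avoiding $v$ are maximal in $G-v$. Those containing $v$ correspond to the maximal cliques of $G[\Gamma_G(v)]$, an induced subgraph of $G-v$. For (c), a maximal clique of a join consists of one maximal clique from each part. ∎

**Algorithm ParIMCESub:** This is the part of ParIMCE that finds subsumed cliques when a set $H$ of edges is added to $G$ [4]. For each $c\in\Lambda^{new}$, it starts with the family $\{c\}$ and goes through the edges $uv\in H$ inside $c$. For each such edge, it replaces every member $c'$ containing both $u$ and $v$ by $c'\setminus\{u\}$ and $c'\setminus\{v\}$. The members of the final family are the *candidates* of $c$, and each is looked up in $\mathcal C(G)$. We count candidates separately for each $c$, as the algorithm does.

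**Lemma 2.** *Every maximal clique of $G[c]$ is a candidate of $c$.*

*Proof.* A clique of $G[c]$ never contains both ends of an edge of $H$, so it stays inside some member of the family throughout. At the end, every member is a clique of $G[c]$. ∎

We also use the Chernoff bounds in the following form.

**Theorem 1 ([10], Theorems 4.4 and 4.5).** *Let $\xi$ be a sum of independent indicator variables with mean $\nu$. Then $\Pr[\xi\le\nu/2]\le e^{-\nu/8}$, and $\Pr[\xi\ge(1+\gamma)\nu]\le e^{-\gamma^2\nu/3}$ for $0<\gamma\le1$.*

## 4 Lower Bounds for Splitting a Batch

The construction uses two gadgets. A *block* starts with many maximal cliques and keeps many until almost all of its new edges have arrived. A join of *ladders* starts with few maximal cliques and has many once a small fraction of the new edges of each ladder have arrived. If the two gadgets are joined, their counts multiply. The product is about $\lambda$ at the start and at the end, and about $\lambda^2$ in between.

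A schedule could avoid this by finishing the blocks before starting the ladders. To prevent that, we build the ladders from the new edges of other blocks.

Fix $\varepsilon\in(0,1)$ and let $k=\lceil11/\varepsilon\rceil\ge12$. Let $z$ be an integer that is sufficiently large in terms of $k$, and put
$$N=z^k,\qquad \theta=z(\ln z)^2,\qquad \ell=\lceil kz\ln z\rceil .$$
Asymptotic notation in this section refers to $z\to\infty$ with $k$ fixed. Both $\ell$ and $\ln N$ are $o(\theta)$.

### 4.1 Blocks

Let $X$ and $Y$ be disjoint sets of size $N$. For a set $T$ of edges between $X$ and $Y$, let $\overline T$ be the complete graph on $X\cup Y$ with $T$ removed. Its cliques are the sets $A\cup Z$, with $A\subseteq X$ and $Z\subseteq Y$, that span no edge of $T$.

**Lemma 3.** *There is a nonempty set $F$ of edges between $X$ and $Y$ such that*

*(a) $\mu(\overline F)\le N^4e^{k^2\theta}$, and*

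*(b) $\mu(\overline T)\ge e^{(k-5)^2\theta}$ for every $T\subseteq F$ with $|T|\ge|F|/(2z)$.*

*Proof.* Put each pair of $X\times Y$ into $F$ independently with probability $p=1/z$. Let $s=z^2$ and $h=kz\ln z$, so that $ph=\ln N$ and $ph^2=k^2\theta$. The following properties hold with probability $1-o(1)$.

1. Every vertex has between $pN/2$ and $2pN$ neighbors in $F$.
2. If $A\subseteq X$ and $Z\subseteq Y$ both have size at least $s$, they span at most $(1+1/k)p|A||Z|$ edges of $F$.
3. At most $N^3e^{k^2\theta}$ pairs $A\subseteq X$, $Z\subseteq Y$ with $|A|,|Z|\ge h$ span no edge of $F$.

Property 1 follows from Theorem 1 and a union bound. For Property 2 it suffices, by averaging, to consider $|A|=|Z|=s$. The failure probability is then at most
$$N^{2s}e^{-ps^2/(3k^2)}=\exp\big(2kz^2\ln z-z^3/(3k^2)\big)=o(1).$$
For Property 3, the expected number of such pairs with $|A|=i$ and $|Z|=j$ is at most
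$$N^{i+j}e^{-pij}=\exp\big(ph^2-p(i-h)(j-h)\big)\le e^{k^2\theta}.$$
Summing over at most $N^2$ choices of $(i,j)$ and applying Markov's inequality gives the property. Fix an $F$ with all three properties.

We first prove (a). In a maximal clique $A\cup Z$ of $\overline F$, each of $A$ and $Z$ determines the other. Each side has at most $2N^h=2e^{k^2\theta}$ subsets of size less than $h$. With Property 3, this gives $\mu(\overline F)\le(N^3+4)e^{k^2\theta}\le N^4e^{k^2\theta}$.

Next we prove (b). By Property 1, $|T|\ge p^2N^2/4$. Let $X'$ be the set of vertices of $X$ with at least $p^2N/8=z^{k-2}/8$ neighbors in $T$. The other vertices of $X$ account for at most $p^2N^2/8$ edges of $T$. Hence $2pN|X'|\ge p^2N^2/8$, and so $|X'|\ge z^{k-1}/16$.

Let $a=\lceil(k-5)z\ln z\rceil$, and choose $x_1,\dots,x_a\in X'$ independently and uniformly. Define
$$Z=\{y\in Y: y\text{ has no $T$-edge to any }x_i\},\qquad A=\{x\in X:x\text{ has no $T$-edge to }Z\}.$$
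All the $x_i$ lie in $A$. The set $A\cup Z$ spans no edge of $T$, and every other vertex has a $T$-edge into it. It is therefore a maximal clique of $\overline T$. We show that $A\cap X'$ is usually small, so that the clique nearly determines the sequence.

Fix $x\in X'$. Let $Z_0=\Gamma_T(x)$ and $Z_i=Z_{i-1}\setminus\Gamma_F(x_i)$. Since $T\subseteq F$, we have $Z_a\subseteq Z$. Thus $x\notin A$ whenever $Z_a\ne\emptyset$.

Call step $i$ *bad* if $|Z_{i-1}|\ge s$ and the step removes more than $(1+1/k)p|Z_{i-1}|$ vertices. By Property 2, whatever the earlier choices, fewer than $s$ choices of $x_i$ make step $i$ bad. So some step is bad with probability at most $as/|X'|$. Also,
$$\big(1-(1+1/k)p\big)^a\cdot\frac{z^{k-2}}8=z^{\,k-2-(1+1/k)(k-5)-o(1)}=z^{\,2+5/k-o(1)}\ge s .$$
If no step is bad, induction on $i$ now gives $|Z_i|\ge(1-(1+1/k)p)^i|Z_0|\ge s$ for all $i\le a$. Therefore $\Pr[x\in A]\le as/|X'|$, and the expectation of $|A\cap X'|$ is at most $as$.

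By Markov's inequality, at least half of the $|X'|^a$ sequences give a clique with $|A\cap X'|\le2as$. Such a clique arises from at most $(2as)^a$ sequences, because every $x_i$ lies in $A\cap X'$. Since $as=z^{3+o(1)}$,
$$\mu(\overline T)\ge\frac12\left(\frac{|X'|}{2as}\right)^{a}\ge z^{(k-4-o(1))a}\ge z^{(k-5)a}\ge e^{(k-5)^2\theta}.\qquad∎$$

Take $N^{19}$ disjoint copies of $\overline F$, and call them *blocks*. They contain all the vertices of our graph, so $n=2N^{20}$. The batch $H$ consists of all the pairs missing inside the blocks. Thus $\rho=N^{19}|F|\le N^{21}$, and adding $H$ makes every block complete.

### 4.2 Ladders and Units

It remains to choose the edges of $G$ between blocks. Suppose that $x_1y_1,\dots,x_Ny_N$ are edges of $H$ from different blocks, where $x_i$ is the end in the copy of $X$. The *ladder* with these *rungs* is obtained by making $\{x_1,\dots,x_N\}$ and $\{y_1,\dots,y_N\}$ cliques. When $j$ rungs have been inserted, the ladder has exactly $j+2$ maximal cliques: the two sides and the inserted rungs.

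A *unit* consists of a block $D$ and $\ell$ lists of $N$ edges of $H$ each. It has $\ell N+1\le N^2$ *slots*, one for $D$ and one for each list entry. Each slot *uses* a block, which is either $D$ or the block containing the listed edge.

Call a pair $(S,S')$ of subsets of $H$ *admissible* if $|S|\le(1-1/z)\rho$ and $|S'|\ge\rho/z$. A unit is *good* for $(S,S')$ if both of the following hold:

- At least $|F|/(2z)$ of the edges of $H$ in $D$ lie outside $S$.
- Each of its lists has at least $N/(2z)$ entries in $S'$.

**Lemma 4.** *There is a family of at most $N^{22}$ units such that*

*(a) no unit uses a block twice, and no two units use the same two blocks;*

*(b) if each pair among three blocks is used by a common unit, then one unit uses all three; and*

*(c) every admissible pair has a good unit.*

*Proof.* Draw $N^{22}$ units, choosing every block $D$ and every list entry independently and uniformly. All blocks contain equally many edges of $H$, so the blocks used by the slots are independent and uniform.

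Fix an admissible pair. Averaged over the blocks, the fraction of a block's $H$-edges outside $S$ is at least $1/z$. Hence this fraction is at least $1/(2z)$ in at least a $1/(2z)$ fraction of the blocks. By Theorem 1, the condition on the lists fails with probability at most $\ell e^{-N/(8z)}\le1/2$. Each unit is therefore good with probability at least $1/(4z)$.

By Theorem 1 again, fewer than $N^{22}/(8z)$ units are good with probability at most $\exp(-N^{22}/(32z))$. There are at most $4^\rho\le\exp(2N^{21})$ admissible pairs, and $N/z\to\infty$. So, with probability $1-o(1)$, every admissible pair has at least $N^{22}/(8z)$ good units.

For $j\in\{1,2,3\}$, a *$j$-cycle* consists of distinct units $U_1,\dots,U_j$ and two distinct slots $\alpha_i,\beta_i$ of each $U_i$, such that $\beta_i$ and $\alpha_{i+1}$ use the same block for every $i$ modulo $j$. These $j$ conditions involve disjoint pairs of slots. The expected number of $j$-cycles is therefore at most
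$$\big(N^{22}\cdot N^4/N^{19}\big)^j=N^{7j}.$$
With probability at least $1/2$, there are at most $6N^{21}$ cycles of the three lengths in total.

Fix an outcome with both properties, and discard one unit from each cycle. Since $N^{22}/(8z)>6N^{21}$, (c) holds. Part (a) holds because no 1-cycle or 2-cycle remains. In (b), three distinct units would form a 3-cycle. So two of the three pairs share a unit, and that unit uses all three blocks. ∎

We now complete the definition of $G$. For each unit of the family, build a ladder on each of its $\ell$ lists, leaving out the rungs. Then add the edges that form the join of these $\ell$ ladders and $D$. Let $L$ be the union of the vertex sets of the ladders, and call $D\cup L$ the vertex set of the unit. All added edges run between different blocks, so none belongs to $H$.

By Lemma 4(a), all edges between two given blocks come from one unit. Hence, for every $S\subseteq H$, the graph $(G+S)[D\cup L]$ is exactly the join of $(G+S)[D]$ and the $\ell$ ladders, with those rungs that lie in $S$.

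**Lemma 5.** *Let $B=e^{(k^2+1)\theta}$.*

*(a) $\mu(G)+\mu(G+H)\le B$, and at least $2^z$ maximal cliques of $G+H$ contain a whole block. In particular, $2^z\le\lambda\le B$.*

*(b) For every admissible pair $(S,S')$, some unit satisfies*
$$\mu\big((G+S)[D]\big)\cdot\mu\big((G+S')[L]\big)\ge3B^{2-\varepsilon}.$$

*Proof.* We first show that every clique of $G+H$ lies in one block or in the vertex set of one unit. Suppose a clique meets two blocks, and let $U$ be the unique unit using both. By Lemma 4(b), $U$ uses every other block that the clique meets. So every edge of the clique between two blocks comes from $U$. Each vertex of the clique lies on such an edge, and hence belongs to $U$.

Counting maximal cliques separately in each block and each unit gives
$$\mu(G)\le(N^{19}+N^{22}2^\ell)\,N^4e^{k^2\theta},\qquad \mu(G+H)\le N^{19}+N^{22}(N+2)^\ell .$$
Both bounds are $e^{(k^2+o(1))\theta}$, so their sum is at most $B$.

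The family is nonempty by Lemma 4(c). In $G+H$, any unit induces a graph with $(N+2)^\ell\ge2^z$ maximal cliques, all containing $D$. By Lemma 1(a), they extend to distinct maximal cliques of $G+H$. These contain edges of $H$, so they are new. This proves (a).

For (b), take a good unit. By Lemma 3(b) and Lemma 1(c), the product is at least
$$e^{(k-5)^2\theta}\left(\frac N{2z}\right)^{\ell}=e^{(2k^2-11k+25-o(1))\theta}.$$
Since $\varepsilon\ge11/k$, we have $B^{2-\varepsilon}\le e^{(2k^2-11k+2)\theta}$, and (b) follows. ∎

### 4.3 Transient Cliques and the Work of ParIMCE

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for infinitely many $n$. There are an $n$-vertex graph $G$ and a set $H$ of $\rho$ new edges, with $\lambda\ge2^{n^\eta}$, such that $G+S$ has at least $\lambda^{2-\varepsilon}$ transient cliques for every $S\subseteq H$ with*
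$$n^{-\eta}\rho\le|S|\le(1-n^{-\eta})\rho .$$

*Proof.* Take the construction above and $\eta=1/(21k)$. Since $n=2z^{20k}$, we have $n^\eta\le z$. Thus $\lambda\ge2^{n^\eta}$, and $(S,S)$ is admissible. Lemmas 1 and 5(b) give $\mu(G+S)\ge3B^{2-\varepsilon}$. At most $B$ of these cliques are maximal in $G$ or in $G+H$. At least $3B^{2-\varepsilon}-B\ge\lambda^{2-\varepsilon}$ are therefore transient. ∎

A single very large sub-batch skips all the graphs in Theorem 2. We next show that ParIMCE then pays the same amount in its search for subsumed cliques.

**Theorem 3.** *Let $G$ and $H$ be the instance constructed for Theorem 2, and let $H_1,\dots,H_r$ be any ordered partition of $H$, with $r\ge1$. If these sub-batches are given to ParIMCE in turn, then ParIMCESub generates at least $\lambda^{2-\varepsilon}$ candidates in total.*

*Proof.* Let $w_i$ be the number of candidates in step $i$. Let $j$ be the first index with $|H_1\cup\dots\cup H_j|\ge\rho/2$. Put $S=H_1\cup\dots\cup H_{j-1}$ and $S'=S\cup H_j$. This pair is admissible, so we may take a unit as in Lemma 5(b).

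Let $Q\in\mathcal C((G+S)[D])$ and $R\in\mathcal C((G+S')[L])$. Then $Q\cup R$ is a clique of $G+S'$. Extend it to some $c\in\mathcal C(G+S')$, and extend $Q$ to some $I\in\mathcal C((G+S)[c])$. By Lemma 1(a), $R=c\cap L$ and $Q=I\cap D$. We thus obtain at least $3B^{2-\varepsilon}$ distinct pairs $(c,I)$.

By Lemma 2, at most $w_j$ of these pairs have $c$ new in step $j$. In the other pairs, $c\in\mathcal C(G+S)$ and $I=c$. Such a clique $c$ either belongs to $\mathcal C(G)$ or was new in an earlier step, where it had at least one candidate. Hence
$$3B^{2-\varepsilon}\le\mu(G)+w_1+\dots+w_j .$$
The theorem follows because $\mu(G)\le B$ and $\lambda\le B$. ∎

The proof counts only candidates that are maximal inside their new clique. The bound therefore survives if all other candidates are pruned at no cost.

### 4.4 Temporary Updates

A schedule might also undo some insertions, or temporarily change pairs outside the batch. The lower bound extends to such schedules.

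**Theorem 4.** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for infinitely many $n$. There are an $n$-vertex graph $\widehat G$ and a set $H$ of $\rho$ new edges, with $\lambda\ge2^{n^\eta}$, such that every schedule from $\widehat G$ to $\widehat G+H$ that changes at most $(1-2n^{-\eta})\rho$ pairs per step has total change at least $\lambda^{2-\varepsilon}$.*

The proof is in Appendix A. Since schedules can be reversed, Theorems 2 and 4 also hold for batches of deletions.

## 5 A Matching Order for Every Batch

In this section, $G$ and $G'$ are arbitrary distinct graphs on $\{1,\dots,n\}$. We write each edge as $(u,v)$ with $u<v$, and compare edges lexicographically.

> **Algorithm 1: LexSchedule$(G,G')$**
>
> 1. Delete the edges of $E(G)\setminus E(G')$ one at a time, in decreasing order.
> 2. Insert the edges of $E(G')\setminus E(G)$ one at a time, in increasing order.

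The analysis needs a bound on the number of maximal cliques that $G$ has inside a new clique. The difficulty is that these may extend to persistent cliques, which $\lambda$ does not count.

**Lemma 6.** *For every $c\in\Lambda^{new}$, we have $\mu(G[c])\le|\Lambda^{del}|+\Delta^2|\Lambda^{new}|\le\Delta^2\lambda$.*

*Proof.* If $c$ is a clique of $G$, then $\mu(G[c])=1$ and the bound holds. Otherwise, let $I\in\mathcal C(G[c])$, so that $\emptyset\ne I\ne c$. Extend $I$ to some $J\in\mathcal C(G)$. Then $I=J\cap c$, so at most $|\Lambda^{del}|$ sets $I$ have $J\in\Lambda^{del}$.

Suppose instead that $J$ is persistent. For $y\in c\setminus I$, let $W(y)=J\setminus\Gamma_{G'}(y)$. This set is nonempty, because $y\notin J$ and $J$ is maximal in $G'$. It is disjoint from $c$, because $c$ is a clique of $G'$.

Choose $y$ with $|W(y)|$ smallest, and extend $(J\setminus W(y))\cup\{y\}$ to some $c'\in\mathcal C(G')$. This clique contains $I\cup\{y\}$, which is not a clique of $G$. Hence $c'\in\Lambda^{new}$. Pick any $x\in W(y)$. We claim that
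$$I=c\cap c'\cap\Gamma_{G'}(x).$$
The set $I$ lies in the right-hand side, since $x\in J\setminus I$ and $J$ is a clique of $G'$. Conversely, let $y'\in(c\cap c')\setminus I$. In $G'$, this vertex is adjacent to all of $J\setminus W(y)$, so $W(y')\subseteq W(y)$. By the choice of $y$, the two sets are equal. Thus $y'\notin\Gamma_{G'}(x)$, which proves the claim.

So $I$ is determined by $c'$ and $x$. The vertex $x$ lies outside $c$ and is adjacent in $G'$ to a vertex of $c$. There are at most $|c|(\Delta+1-|c|)\le\Delta^2$ such vertices, so this case contributes at most $\Delta^2|\Lambda^{new}|$ sets. ∎

**Theorem 5.** *In every graph of LexSchedule$(G,G')$, the maximal cliques are the persistent cliques and at most $2\Delta^2\lambda^2$ others. The total change of the schedule is at most $4\rho\Delta^2\lambda^2$.*

*Proof.* Each graph $G_i$ of the schedule consists of $G\cap G'$ and an initial segment of either $E(G')\setminus E(G)$ or $E(G)\setminus E(G')$. The two cases are symmetric, so we treat the first.

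A persistent clique is a clique of $G\cap G'$ and is maximal in $G'$, so it is maximal in $G_i$. Any other maximal clique $Q$ of $G_i$ lies in some $c\in\mathcal C(G')$. If $c$ were persistent, it would be a clique of $G_i$ and would equal $Q$. Hence $c\in\Lambda^{new}$ and $Q\in\mathcal C(G_i[c])$.

We claim that $\mu(G_i[c])\le2\mu(G[c])$. This is clear if $G_i=G'$. Otherwise, let $(u,v)$ be the first edge not yet inserted. Every vertex of $c$ smaller than $u$ is adjacent in $G_i$ to all other vertices of $c$. On the set $c^+$ of vertices of $c$ larger than $u$, the graph $G_i$ agrees with $G$. By Lemma 1,
$$\mu(G_i[c])\le2\mu(G_i[c\setminus\{u\}])=2\mu(G[c^+])\le2\mu(G[c]).$$

Summing over $c\in\Lambda^{new}$ and applying Lemma 6 gives the bound $2\Delta^2\lambda^2$. Each of the $\rho$ steps changes only non-persistent cliques of its two graphs, which gives the bound on the total change. ∎

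**Corollary 1.** *If a batch of insertions is given to ParIMCE one edge at a time in lexicographic order, then ParIMCESub generates at most $4\rho\Delta^2\lambda^2$ candidates. For any batch, the changes along LexSchedule can be listed in time $O(\rho\Delta^5\lambda^2)$ by the output-sensitive variant of IMCE.*

*Proof.* Consider a step that updates the edge $uv$. The cliques that change are the maximal cliques $c$ containing $uv$ in the larger of the two graphs, together with some of their candidates $c\setminus\{u\}$ and $c\setminus\{v\}$. No such $c$ is persistent, so there are at most $2\Delta^2\lambda^2$ of them. Theorem 4 of [5], applied to one edge, lists them in $O(\Delta^3)$ time per clique. Testing the two candidates for maximality fits within the same bound. ∎

## 6 Conclusion

We determined the worst-case exponent of the cost of splitting a batch in dynamic MCE. Sorting the updates always keeps the total change quadratic in the net change, up to polynomial factors. On some batches no splitting into small steps achieves a smaller exponent, and no grouping of the edges does so for ParIMCE. A change-sensitive algorithm for large batches must therefore avoid both listing the changes of small steps and searching each new clique separately for subsumed cliques.

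Our instances are asymptotic, and we make no claim about typical networks. Two questions remain: (1) Is there an explicit construction with exponent close to 2, or one with $\lambda=2^{\Omega(n)}$? (2) Can one efficiently find a schedule whose total change is within a polynomial factor of the best for the given batch?

## A Proof of the Lower Bound with Temporary Updates

We prove Theorem 4 by making every pair of original vertices outside the batch expensive to change.

*Proof.* Take $G$, $H$, and $B$ from Section 4. Let $V$ be the vertex set of $G$, and write $n_0=|V|=2z^{20k}$. For large $z$, we have $2^{n_0}\ge B^2$ and $n_0^2\le B$.

For each pair $e=\{u,v\}\subseteq V$ with $e\notin H$, add a new graph $P_e$ and join it to $u$ and $v$ only. The graph $P_e$ is a complete graph on $2n_0$ vertices with a perfect matching removed, so it has $2^{n_0}$ maximal cliques. The resulting graph $\widehat G$ has $n\le n_0^3$ vertices. With $\eta=1/(63k)$, we have $n^\eta\le z$.

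Consider the maximal cliques that meet $P_e$. If $e\in E(G)$, they are the sets $Q\cup\{u,v\}$ with $Q\in\mathcal C(P_e)$. Otherwise, they are the sets $Q\cup\{u\}$ and $Q\cup\{v\}$. They are the same in $\widehat G$ and in $\widehat G+H$. Every other maximal clique of these two graphs is a maximal clique of $G$ or of $G+H$, so the padded instance has $\lambda\le B$. The cliques of Lemma 5(a) that contain a whole block remain maximal and new, because each added vertex has only two neighbors in $V$. Thus $\lambda\ge2^z\ge2^{n^\eta}$.

Now take a schedule as in the theorem. Let $G_i$ be its first graph containing at least $\rho/z$ edges of $H$, and let $S=H\cap E(G_i)$. A step changes at most $(1-2/z)\rho$ pairs, so $|S|\le(1-1/z)\rho$ and $(S,S)$ is admissible. By the triangle inequality for symmetric differences, it suffices to show that
$$|\mathcal C(\widehat G)\,\triangle\,\mathcal C(G_i)|\ge B^{2-\varepsilon}.$$

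First suppose that $G_i[V]$ differs from $G+S$ on some pair $e=\{u,v\}$. Then $e\notin H$. Let $Q\in\mathcal C(P_e)$. If $e$ is an edge of $G$, then $Q\cup\{u,v\}$ is not a clique of $G_i$. If it is not, then $e$ is an edge of $G_i$. In that case $Q\cup\{u\}$ and $Q\cup\{v\}$ cannot both be maximal cliques of $G_i$, since their union would be a clique. Either way, at least $2^{n_0}\ge B^2$ members of $\mathcal C(\widehat G)$ are missing from $\mathcal C(G_i)$.

Otherwise, $G_i[V]=G+S$. By Lemmas 1 and 5(b), the maximal cliques of $G_i$ have at least $3B^{2-\varepsilon}$ distinct intersections with $V$. The maximal cliques of $\widehat G$ have at most $\mu(G)+n_0^2\le2B$ distinct intersections with $V$. Hence at least $3B^{2-\varepsilon}-2B\ge B^{2-\varepsilon}$ members of $\mathcal C(G_i)$ lie outside $\mathcal C(\widehat G)$. ∎
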